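# Matching Rank Bounds for Non-stationary Linear Fluid-structure Interaction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low-rank solvers for fluid-structure interaction collect the states of many materials in one matrix, and they pay off only if this matrix has small numerical rank. We bound this rank, in the energy norm, for the non-stationary Stokes–Lamé system on fixed Lipschitz domains that satisfy two mild geometric conditions. The system starts from rest and is driven by an inflow whose time signal is entire and vanishes to order $k$ at the start. All five material parameters and the observation time may vary in a compact set of positive values. Let $\alpha=k+\frac12$. Up to logarithmic factors, the rank at accuracy $\epsilon$ is at most the number of squares of side $\epsilon^{1/\alpha}$ needed to cover the pairs of distances travelled by pressure and shear waves.

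Matching lower bounds hold for every inflow with a nonzero normal component. If the solid has an acute edge with a wetted face and both Lamé parameters vary, the rank at a common early time has exact order $\epsilon^{-2/\alpha}$. If the interface has a smooth piece and the stiffness varies at a fixed Poisson ratio, it has exact order $\epsilon^{-1/\alpha}$ at every time. In the latter case, time steps inversely proportional to the shear speed reduce the rank to $O(\log^3(1/\epsilon))$. The bounds carry over to discretizations at tolerances above the discretization error.

## 1. Introduction

After discretization in space with $M$ degrees of freedom, a non-stationary linear fluid-structure interaction problem for $m$ materials takes the form
$$\sum_l A^t_l\,\dot X\,D^t_l+\sum_l A_l\,X\,D_l=B(t).\tag{1.1}$$
Each column of $X(t)\in\mathbb R^{M\times m}$ is the state of one material, and the diagonal matrices $D_l^t,D_l$ contain the material parameters. In Section 5 of [18], Weinhandl, Benner and Richter propose to apply the $\theta$-scheme to (1.1) and to keep every iterate at a fixed rank $R$. Their experiments concern the stationary problem. This paper asks how large $R$ has to be in the non-stationary one.

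The approximability result used in [18] is Theorem 3.6 of [9]. Like the bounds in [4, 7], it rests on holomorphic dependence on the parameters. For the coupled problem it gives no control as the mesh and the time step are refined. Analyticity in the data of a stationary nonlinear model is proved in [13]. In the other direction, [15] and Theorem 4.5 of [8] bound the Kolmogorov widths of explicitly solvable one-dimensional transport and wave problems from below by $cR^{-1/2}$, and [3] treats transport with smoother data. We know of no earlier bounds of either kind for non-stationary fluid-structure interaction that are independent of the discretization.

Let $c_P,c_S$ be the pressure and shear wave speeds of the solid. We show that the rank is governed by the planar set of pairs $(c_Pt,c_St)$, where $t$ is the observation time. For an inflow that starts like $t^k$ and $\alpha=k+\frac12$, this gives the following ranks at accuracy $\epsilon$.

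| Materials | Common time $t$ | Common distance $c_St$ |
|---|---|---|
| Poisson ratio fixed, four parameters vary | $\asymp\epsilon^{-1/\alpha}$ | $O(\log^3(1/\epsilon))$ |
| All five parameters vary | $\asymp\epsilon^{-2/\alpha}$ | $\asymp\epsilon^{-1/\alpha}$ |

The upper bounds need only the assumptions of Section 2. The lower bounds need an inflow with a nonzero normal component. In the first row they also need a smooth piece of interface, and in the second row an acute edge and early times. For an impulsive start, the second row gives widths of order $R^{-1/4}$ at a common time.

Two mechanisms are responsible. At high frequencies the solid is a small perturbation of the viscous fluid, so the fluid parameters cost only logarithms. Oblique reflection converts pressure waves into shear waves whose fronts depend on both speeds, and this doubles the exponent. Parameter-dependent clocks have been used for uncertain oscillators in [12]. Here we prove what they gain, and that under the assumptions of the second row no clock gains more.

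Sections 2 and 3 introduce the problem and its rank. The Laplace transform of the solution is estimated in Section 4. Upper and lower bounds follow in Sections 5 and 6, and Section 7 returns to (1.1).

## 2. The Non-stationary Linear Fluid-structure Interaction Problem

Let $d\in\{2,3\}$, and let $\Omega,F,S\subset\mathbb R^d$ be bounded connected Lipschitz domains with $F\cap S=\emptyset$ and $\bar F\cup\bar S=\bar\Omega$. The boundary of the fluid part $F$ is the union of three closed sets that overlap in null sets: the interface $\Gamma_{\rm int}=\partial F\cap\partial S$, a Dirichlet part $\Gamma^D\subset\partial\Omega$, and a possibly empty outflow part $\Gamma^{\rm out}\subset\partial\Omega$. Put $\Gamma^N=\Gamma_{\rm int}\cup\Gamma^{\rm out}$. The solid $S$ is clamped on $\partial S\setminus\Gamma_{\rm int}$.

Function spaces consist of vector fields where appropriate. We write $\langle\cdot,\cdot\rangle_O$ and $\|\cdot\|_O$ for the scalar product and norm of $L^2(O)$, and $\mathbb D$ for the symmetric gradient. Let
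$$V_F=\{\varphi\in H^1(F):\operatorname{div}\varphi=0,\ \varphi|_{\Gamma^D}=0\},\qquad V=\{\varphi\in H^1(\Omega):\varphi|_F\in V_F,\ \varphi|_{\partial S\setminus\Gamma_{\rm int}}=0\}.$$
We assume throughout:

**(A1)** There is a bounded linear extension operator $V_F\to V$.

**(A2)** There is a field $b\in C_c^\infty(\mathbb R^d)$ such that, for small $r>0$ and all $|y|\le1$, the maps $\Phi_{r,y}(x)=x+r(b(x)+y)$ satisfy $\Phi_{r,y}(\bar F)\cap\Gamma^N=\emptyset$ and $\Phi_{r,y}(\Gamma^D)\cap\bar F=\emptyset$.

*Remark 2.1.* Both conditions hold if $\bar S\subset\Omega$ and $\Gamma^D=\partial\Omega$. They also hold for the jetty $S=(3,4)\times(0,8)\times(0,2)$ in the channel $(0,8)^2\times(0,4)$ from Section 8.1 of [18], with outflow at $x_1=8$ and Dirichlet conditions on the other walls. There, (A1) follows by reflection. For (A2), let $b_i$ depend on $x_i$ only. Take $b_1=-2$ near $0,3,8$ and $b_1=2$ near $4$. Take $b_2=b_3=-2$ near $0$, $b_2=2$ near $8$, and $b_3=2$ near $2,4$.

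The inflow profile $v_{\rm in}\in H^1(\Omega)$ is divergence-free in $F$ and vanishes in $S$. The signal is
$$g(t)=t^kg_0(t),\qquad k\in\mathbb N_0,\quad g_0\text{ entire and real on }\mathbb R,\quad g_0(0)\ne0 .$$
Examples are the impulsive start $g=1$ and the ramp $g=1-\cos t$. We put $\alpha=k+\frac12$.

The velocity $v$ and the solid deformation $u$ vanish for $t<0$. As distributions in time, they satisfy $v\in 1_{t>0}\,g\,v_{\rm in}+V$, $\partial_tu=v|_S$ and
$$\rho_f\langle\partial_tv,\varphi\rangle_F+\rho_s\langle\partial_tv,\varphi\rangle_S+2\rho_f\nu_f\langle\mathbb Dv,\mathbb D\varphi\rangle_F+2\mu_s\langle\mathbb Du,\mathbb D\varphi\rangle_S+\lambda_s\langle\operatorname{div}u,\operatorname{div}\varphi\rangle_S=0\tag{2.1}$$
for all $\varphi\in V$. This is the model of Section 5.1 of [18] with the usual kinematic coupling and with the pressure eliminated. The harmonic extension of $u$ into $F$ is a fixed linear image of $u$, so we omit it.

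Uniqueness follows from the energy identity after mollification in time. Existence follows from Section 3.2. Section 5 shows that $(v,u)$ is continuous for $t>0$ in the energy space $\mathcal H=L^2(\Omega)\times H^1(S)$.

## 3. Parameter Dependence

### 3.1. The Rank of a Parameter Set

Fix a compact set $Q\subset(0,\infty)^6$ of points $p=(\rho_f,\nu_f,\rho_s,\mu_s,\lambda_s,t)$. Let $U_p=(v(t),u(t))$ be the corresponding state, and put
$$c_P=\sqrt{(\lambda_s+2\mu_s)/\rho_s},\qquad c_S=\sqrt{\mu_s/\rho_s},\qquad \ell(p)=(\ell_P,\ell_S)=(c_Pt,c_St).$$
Fixing the Poisson ratio is the same as fixing $\ell_S/\ell_P$.

**Definition 3.1 (Rank and Covering Number).** Let $\emptyset\ne K\subset Q$. The rank $R_K(\epsilon)$ is the least dimension of a subspace of $\mathcal H$ that has distance at most $\epsilon$ from every $U_p$, $p\in K$. The number $N_K(\delta)$ is the least number of axis-parallel squares of side $\delta$ that cover $\ell(K)$. The number $N_K^P(\delta)$ is the least number of intervals of length $\delta$ that cover $\ell_P(K)$.

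The constants hidden in $\lesssim$ and $\asymp$ may depend on the geometry, $v_{\rm in}$, $g$ and $Q$. They do not depend on $K$ unless we say so.

*Remark 3.2.* Suppose the two components of $U_p$ are multiplied by $p$-dependent scalars that are bounded above and below. This changes the accuracy by a constant factor and the rank by at most a factor two, since a subspace can be replaced by the product of its two coordinate projections. Constant factors in the accuracy are harmless because $N_K(\delta/2)\le4N_K(\delta)$, and similarly for $N_K^P$.

### 3.2. Rescaling and Laplace Transform

We replace $v,u$ by $v(t\tau)$ and $u(t\tau)/t$, so that every state is observed at $\tau=1$. By Remark 3.2, we may keep the names $v,u,U_p$. The problem now depends only on
$$p=(\rho,\kappa,t,\ell_P,\ell_S),\qquad \rho=\rho_f/\rho_s,\quad\kappa=\nu_ft .$$
Values that come from $Q$ are called *admissible*. The elastic form becomes
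$$a_\ell(u,\varphi)=2\ell_S^2\langle\mathbb Du,\mathbb D\varphi\rangle_S+(\ell_P^2-2\ell_S^2)\langle\operatorname{div}u,\operatorname{div}\varphi\rangle_S .$$
We denote its stress by $\sigma(u)$, put $A=-\operatorname{div}\sigma$, and write $n$ for the outer normal of $S$.

Fix a smooth $\chi$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. By causality, we may use the signal $f(\tau)=1_{\tau>0}\,g(t\tau)\chi(\tau)$. Integration by parts shows that its Laplace transform satisfies
$$|\hat f(s)|\lesssim|s|^{-k-1}\qquad(\operatorname{Re}s=1),\tag{3.1}$$
uniformly for bounded complex $t$.

We complexify all spaces, with scalar products linear in the first argument, and define
$$b_F(z,\varphi)=s\langle z,\varphi\rangle_F+2\kappa\langle\mathbb Dz,\mathbb D\varphi\rangle_F,\qquad b_S(z,\varphi)=s\langle z,\varphi\rangle_S+s^{-1}a_\ell(z,\varphi).$$
The *transfer function* $z(s)\in v_{\rm in}+V$ solves
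$$\rho\,b_F(z,\varphi)+b_S(z,\varphi)=0\qquad(\varphi\in V).\tag{3.2}$$
For admissible parameters and $\operatorname{Re}s\ge1$, the real part of this form is coercive by Korn's inequality. Hence $z$ is holomorphic in $s$ and polynomially bounded. The causal solution is given by $\hat v=\hat fz$ and $\hat u=\hat fz/s$.

## 4. The Transfer Function

Unless stated otherwise, $s=1+i\omega$. The point $p^0$ is admissible, and $\eta>0$ is a sufficiently small constant.

The energy estimate alone permits complex perturbations of size $1/|s|$ in $\rho$ and $\ell$, the scale known for Helmholtz problems from [17]. We show that $\rho$ admits perturbations of size one. Hidden boundary regularity [10] and a splitting of the fluid velocity have been used for this system in [5, 6]. We need versions that are explicit in $s$, valid for complex parameters, and valid on Lipschitz domains.

For a Lipschitz domain $O$, a set $\Gamma\subset\partial O$ and $0<r\le1$, let $O_r(\Gamma)=\{x\in O:\operatorname{dist}(x,\Gamma)<r\}$. Integration along transversal segments gives the standard inequalities
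$$\|\varphi\|_\Gamma^2\lesssim r^{-1}\|\varphi\|^2_{O_r(\Gamma)}+r\|\nabla\varphi\|_O^2,\qquad\|\varphi\|^2_{O_r(\partial O)}\lesssim r\|\varphi\|^2_{\partial O}+r^2\|\varphi\|^2_{H^1(O)}.\tag{4.1}$$
We use the norms and the trace seminorm
$$E_S(y)^2=\|y\|_S^2+|s|^{-2}\|\nabla y\|_S^2,\qquad E_F(z)^2=|s|\|z\|_F^2+\|\nabla z\|_F^2,$$
$$[\varphi]=|s|^{1/2}\min\{E_S(y):y\in\varphi+H_0^1(S)\}.$$
By (4.1) with $r=1/|s|$, and with the competitor $y=(1-|s|\operatorname{dist}(\cdot,\partial S))_+\varphi$,
$$\|\varphi\|_{\partial S}\lesssim[\varphi]\lesssim\|\varphi\|_{\partial S}+|s|^{-1/2}\|\varphi\|_{H^1(S)}.\tag{4.2}$$
Elements of $V_F$ and of $v_{\rm in}+V_F$ are tacitly extended to $S$ by (A1). Then (4.2), together with (4.1) in $F$ for $r=|s|^{-1/2}$, gives
$$[\varphi]\lesssim|s|^{-1/4}E_F(\varphi)\qquad(\varphi\in V_F).\tag{4.3}$$

### 4.1. The Solid Part

The first lemma is a form of the Rellich–Nečas inequality [14]. We prove it by the domain variations of Savaré [16].

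**Lemma 4.1 (Tractions of Clamped Fields).** Let $\ell$ be admissible. If $y\in H_0^1(S)$ and $Ay\in L^2(S)$, then $\sigma(y)n\in L^2(\partial S)$. If $sy+s^{-1}Ay=\psi$, then
$$E_S(y)\lesssim\|\psi\|_S,\qquad|s|^{-2}\|\sigma(y)n\|^2_{\partial S}\lesssim\|\psi\|_SE_S(y).\tag{4.4}$$
If $Y_{\tau\tau}+AY=0$ and $Y$ takes values in a finite span of Dirichlet eigenfunctions of $A$, then
$$\int_0^\infty e^{-2\tau}\|\sigma(Y)n\|_{\partial S}^2\,d\tau\lesssim\|Y_\tau(0)\|_S^2+\|\nabla Y(0)\|_S^2.\tag{4.5}$$

*Proof.* Since $S$ is Lipschitz, there is a field $\xi\in C_c^\infty(\mathbb R^d)$ such that $x+r\xi(x)\notin S$ whenever $r$ is small and $\operatorname{dist}(x,\mathbb R^d\setminus S)<r$. Extend $y$ by zero, and put $y_r=y(\cdot+r\xi)$ and $e_r=y-y_r$. Then $e_r\in H_0^1(S)$, $e_r=y$ on $\Sigma_r=S_r(\partial S)$, and $e_r/r\to-\xi\cdot\nabla y$ in $L^2$. Korn's inequality and a change of variables give
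$$c\|\nabla y\|_{\Sigma_r}^2\le a_\ell(e_r,e_r)=2\operatorname{Re}a_\ell(y,e_r)+a_\ell(y_r,y_r)-a_\ell(y,y)\le2\operatorname{Re}\langle Ay,e_r\rangle_S+Cr\|\nabla y\|_S^2 .$$
The traction functional $a_\ell(y,\varphi)-\langle Ay,\varphi\rangle_S$ does not change if $\varphi$ is multiplied by $(1-\operatorname{dist}(\cdot,\partial S)/r)_+$. Its modulus is therefore at most $C\limsup_{r\to0}r^{-1}\|\nabla y\|_{\Sigma_r}\|\varphi\|_{\Sigma_r}$. With (4.1), this proves $\sigma(y)n\in L^2(\partial S)$ and
$$c\|\sigma(y)n\|^2_{\partial S}\le-\operatorname{Re}\langle Ay,\xi\cdot\nabla y\rangle_S+C\|\nabla y\|_S^2.\tag{4.6}$$

The first bound in (4.4) follows from $\operatorname{Re}b_S(y,y)\gtrsim E_S(y)^2$. For the second, insert $Ay=s\psi-s^2y$ into (4.6). Then use $|\operatorname{Im}s^2|\le2|s|$ and $2\operatorname{Re}\langle y,\xi\cdot\nabla y\rangle_S=-\int_S|y|^2\operatorname{div}\xi$.

For (4.5), observe that
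$$-\operatorname{Re}\langle AY,\xi\cdot\nabla Y\rangle_S=\frac d{d\tau}\operatorname{Re}\langle Y_\tau,\xi\cdot\nabla Y\rangle_S+\frac12\int_S|Y_\tau|^2\operatorname{div}\xi .$$
Integrate (4.6) against $e^{-2\tau}$ and use conservation of energy. ∎

Let $b_S^0$ be the form for $\ell=\ell^0$. If $|\ell-\ell^0|_\infty\le\eta/|s|$, then
$$|(b_S-b_S^0)(y,\varphi)|\lesssim\eta\,E_S(y)E_S(\varphi).\tag{4.7}$$
For $\psi\in L^2(S)$, let $y^*\in H^1_0(S)$ solve $\bar sy^*+\bar s^{-1}Ay^*=\psi$ with parameter $\ell^0$. Green's formula reads
$$\langle y,\psi\rangle_S=b_S^0(y,y^*)-s^{-1}\langle y,\sigma(y^*)n\rangle_{\partial S}\qquad(y\in H^1(S)).\tag{4.8}$$

**Lemma 4.2 (Response of the Solid).** Let $\ell\in\mathbb C^2$ with $|\ell-\ell^0|_\infty\le\eta/|s|$. For $\beta\in H^1(S)$ there is a unique $H\beta\in\beta+H_0^1(S)$ such that $b_S(H\beta,\cdot)$ vanishes on $H^1_0(S)$. It is holomorphic in $\ell$, and
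$$E_S(H\beta)\lesssim[\beta],\qquad|b_S(H\beta,\varphi)|\lesssim|s|^{1/4}[\beta][\varphi]\qquad(\varphi\in H^1(S)).$$

*Proof.* By (4.7), $\operatorname{Re}b_S(y,y)\gtrsim E_S(y)^2$. This gives existence, uniqueness and holomorphy.

First let $\ell=\ell^0$ and $y=H\beta$. By (4.8), (4.4) and (4.2), $\|y\|_S\lesssim[\beta]$. Let $y_1\in\beta+H_0^1(S)$ solve $(A+|s|^2)y_1=0$. It minimizes a norm equivalent to $E_S$, so $E_S(y_1)\lesssim|s|^{-1/2}[\beta]$. The difference $y_2=y-y_1\in H_0^1(S)$ satisfies
$$(A+|s|^2)y_2=(|s|^2-s^2)y,\qquad sy_2+s^{-1}Ay_2=(\bar s-s)y_1=:\psi .$$
The first equation gives $E_S(y_2)\lesssim\|y\|_S\lesssim[\beta]$, which proves the first bound.

The value $b_S(y,\varphi)$ depends only on the trace of $\varphi$, so we may assume $E_S(\varphi)=|s|^{-1/2}[\varphi]$. We have
$$b_S(y,\varphi)=b_S(y_1,\varphi)+\langle\psi,\varphi\rangle_S+s^{-1}\langle\sigma(y_2)n,\varphi\rangle_{\partial S}.$$
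Since $\|\psi\|_S\lesssim|s|^{1/2}[\beta]$, the first two terms are $O([\beta][\varphi])$. By (4.4), the third is $O(|s|^{1/4}[\beta][\varphi])$.

Now let $\ell$ be complex, and keep $y$ as above. Coercivity and (4.7) give $E_S(H\beta-y)\lesssim E_S(y)$. Replace $\varphi$ by its extension $\varphi^*$ belonging to $\ell^0$ and $\bar s$. The number $b_S^0(H\beta,\varphi^*)$ is the complex conjugate of $b_S^0(\varphi^*,H\beta)$ taken at $\bar s$, so it obeys the bound just proved. By (4.7), it differs from $b_S(H\beta,\varphi^*)$ by $O([\beta][\varphi])$. ∎

### 4.2. The Fluid Part

Let $\overline{V_F}$ be the closure of $V_F$ in $L^2(F)$. Let $w$ be the element of least $L^2$ norm in $v_{\rm in}+\overline{V_F}$, so that $w\perp V_F$. This is the potential flow produced by an impulsive start.

**Lemma 4.3 (The Fluid With a Free Interface).** Let $|s|\ge\frac12$, $|\arg s|\le\frac{2\pi}3$ and $|\kappa-\kappa^0|\le\eta$. There is a unique $z_0\in v_{\rm in}+V_F$ such that $b_F(z_0,\cdot)$ vanishes on $V_F$. It is holomorphic in $(s,\kappa)$, and
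$$\|z_0-w\|_F\lesssim|s|^{-1/4},\qquad\|z_0\|_{H^1(F)}\lesssim|s|^{1/4},\qquad\|z_0\|_{\Gamma_{\rm int}}\lesssim1 .$$
For $\operatorname{Re}s=1$, also $[z_0]\lesssim1$ and $\|\partial_sz_0\|_{\Gamma_{\rm int}}\lesssim|s|^{-1}$.

*Proof.* We first smooth $w$. Extend $\zeta=w-v_{\rm in}$ by zero outside $F$. For $\Phi=\Phi_{r,y}$, consider the Piola transform $P\zeta=\operatorname{adj}(\nabla\Phi)\,\zeta\circ\Phi$.

Zero extensions of elements of $V_F$ are divergence-free and locally $H^1$ outside $\Gamma^N$. By (A2), $P$ therefore maps $V_F$ into $V_F$, and by continuity $\overline{V_F}$ into $\overline{V_F}$. Thus $w_y=v_{\rm in}+P\zeta$ satisfies
$$\|w_y\|_F^2=\|w\|_F^2+\|w_y-w\|_F^2 .$$
Let $\tilde v\in H^1(\mathbb R^d)$ extend $v_{\rm in}|_F$. Then $w_y=P(\tilde v+\zeta)+O(r)$ in $L^2(F)$. Also $\|\tilde v\|^2_{\Phi(F)\setminus F}\lesssim r$, because this set lies in an $O(r)$ strip around $\partial F$. A change of variables gives $\|w_y\|_F^2\le\|w\|^2_{F\cap\Phi(F)}+Cr$. Hence
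$$\|w_y-w\|_F^2+\|w\|^2_{F\setminus\Phi(F)}\lesssim r.\tag{4.9}$$
In particular $\|\zeta\circ\Phi-\zeta\|_F\lesssim r^{1/2}$. By (A2), $\Phi_{r,0}(F)$ misses $F_r(\Gamma_{\rm int})$, so $\|w\|^2_{F_r(\Gamma_{\rm int})}\lesssim r$.

Let $w^r$ be the average of $w_y$ against a smooth probability density $\varrho$ supported in $|y|<1$. The field $w^r-v_{\rm in}$ is smooth, divergence-free in $F$ and zero on $\Gamma^D$. To differentiate the average of $\zeta\circ\Phi_{r,y}$, we move the derivative onto $\varrho$ at the cost of a factor $r^{-1}$. Since $\int\nabla\varrho=0$, we may then subtract $\zeta(x)$ under the integral. Together with (4.9) and (4.1), this yields
$$\|w^r-w\|_F\lesssim r^{1/2},\qquad\|w^r\|_{H^1(F)}\lesssim r^{-1/2},\qquad\|w^r\|_{\Gamma_{\rm int}}\lesssim1 .$$

Take $r$ to be a small fixed multiple of $|s|^{-1/2}$. In the stated sector, Korn's inequality gives $|b_F(\varphi,\varphi)|\gtrsim E_F(\varphi)^2$. So $z_0$ exists, is unique and is holomorphic. Because $w\perp V_F$,
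$$|b_F(w^r,\varphi)|\lesssim\big(|s|^{1/2}\|w^r-w\|_F+\|\nabla w^r\|_F\big)E_F(\varphi)\lesssim|s|^{1/4}E_F(\varphi)\qquad(\varphi\in V_F).$$
Thus $E_F(z_0-w^r)\lesssim|s|^{1/4}$, and the three displayed bounds follow with (4.1). The last two claims follow from (4.2) and from Cauchy's estimate on the disc of radius $|s|/2$ around $s$. ∎

### 4.3. The Coupled Problem

**Theorem 4.4 (Decoupling for Complex Parameters).** Let $|\rho-\rho^0|\le\eta$, $|\kappa-\kappa^0|\le\eta$ and $|\ell-\ell^0|_\infty\le\eta/|s|$. Then (3.2) has a unique solution, holomorphic in $(\rho,\kappa,\ell)$. With $z_1=z|_F-z_0$,
$$E_F(z_1)+[z]+E_S(z)\lesssim1 .$$

*Proof.* Testing with $H_0^1(S)$ shows that $z|_S=H(z_0+z_1)$. Thus (3.2) is equivalent to
$$\rho\,b_F(z_1,\varphi)+b_S(Hz_1,\varphi)=-b_S(Hz_0,\varphi)\qquad(\varphi\in V_F).$$
Lemmas 4.2 and 4.3 and (4.3) give
$$|b_S(Hz_1,\varphi)|\lesssim|s|^{-1/4}E_F(z_1)E_F(\varphi),\qquad|b_S(Hz_0,\varphi)|\lesssim E_F(\varphi).$$
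Moreover $|\rho\,b_F(\varphi,\varphi)|\gtrsim E_F(\varphi)^2$. For $|s|$ above a fixed threshold, the Lax–Milgram lemma therefore gives a unique holomorphic solution with $E_F(z_1)\lesssim1$. The other two bounds follow from (4.3) and Lemma 4.2.

Below the threshold, the real part of the form in (3.2) is uniformly coercive on $V$ at $p^0$. It stays so after we decrease $\eta$. ∎

## 5. Upper Rank Bounds

Let $Z(s)\in\mathcal H$ have velocity component $z_1$ on $F$ and $z$ on $S$, and deformation component $z/s$. For $j\ge0$, let $I_j=\{\omega:2^j\le|s|<2^{j+1}\}$. Let $\mathbb P_j(p^0)\subset\mathbb C^5$ be the polydisc around $p^0$ with radius $\eta$ in $\rho,\kappa,t$ and radius $\eta2^{-j-1}$ in $\ell_P,\ell_S$.

The next lemma gains half a derivative over the triangle inequality.

**Lemma 5.1 (Frequency Blocks).** For $p\in\mathbb P_j(p^0)$ and scalar $\beta\in L^2(I_j)$,
$$\Big\|\int_{I_j}\beta Z\,d\omega\Big\|_{\mathcal H}\lesssim\|\beta\|_{I_j}.$$

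*Proof.* On $F$, use $\|z_1\|_F\lesssim2^{-j/2}$ and the Cauchy–Schwarz inequality.

For the velocity on $S$, let $\psi$ be a finite sum of Dirichlet eigenfunctions for $\ell^0$. Since $b_S(z,y^*)=0$, formulas (4.7), (4.8) and Theorem 4.4 give
$$|\langle z,\psi\rangle_S|\lesssim E_S(y^*)+|s|^{-1}\|\sigma(y^*)n\|_{\partial S}.$$
Here $y^*=\bar s\,\hat Y(\bar s)$, where $Y$ is the clamped wave with $Y(0)=0$ and $Y_\tau(0)=\psi$. By Plancherel's theorem, conservation of energy and (4.5), the right-hand side has $L^2(d\omega)$ norm $O(\|\psi\|_S)$. Duality gives $\|\int_{I_j}\beta z\,d\omega\|_S\lesssim\|\beta\|_{I_j}$.

The deformation $y=\int_{I_j}\beta z/s\,d\omega$ satisfies
$$a_\ell(y,\varphi)+4^j\langle y,\varphi\rangle_S=\Big\langle\int_{I_j}\beta\,(4^j/s-s)\,z\,d\omega,\varphi\Big\rangle_S\qquad(\varphi\in H_0^1(S)).$$
By the previous step, the integral on the right has $L^2(S)$ norm $O(2^j\|\beta\|_{I_j})$. Since $[z]\lesssim1$, the trace of $y$ has an extension $y_1$ with
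$$\|\nabla y_1\|_S+2^j\|y_1\|_S\lesssim2^{-j/2}\int_{I_j}|\beta|\,d\omega\lesssim\|\beta\|_{I_j}.$$
Testing with $y-y_1$ gives $\|y\|_{H^1(S)}\lesssim\|\beta\|_{I_j}$. ∎

Laplace inversion now yields
$$(v,u)(\tau)=\Big(1_F\Big[f(\tau)w+\frac1{2\pi}\int_{\mathbb R}e^{s\tau}\hat f\,(z_0-w)\,d\omega\Big],\,0\Big)+\sum_{j\ge0}\frac1{2\pi}\int_{I_j}e^{s\tau}\hat fZ\,d\omega.\tag{5.1}$$
The first integral converges absolutely by Lemma 4.3. By (3.1) and Lemma 5.1, the $j$th term of the series is holomorphic and $O(2^{-j\alpha})$ on $\mathbb P_j(p^0)$, locally uniformly in $\tau$. In particular, the state is continuous for $\tau>0$.

**Lemma 5.2 (Multilevel Approximation).** Let $W(p)=\sum_{j\ge0}W_j(p)$ take values in a Hilbert space. Suppose that, for each $p^0\in K$, $W_j$ is holomorphic and bounded by $B2^{-j\beta}$ on $\mathbb P_j(p^0)$, where $\beta>0$. Then for every $J\ge0$ there is a subspace of dimension at most
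$$C_\beta\sum_{j=0}^J(J-j+1)^5N_K(2^{-j})$$
that approximates all $W(p)$, $p\in K$, with error at most $C_\beta B2^{-J\beta}$.

*Proof.* Cover the parameters of $K$ by $O(N_K(2^{-j}))$ of the polydiscs $\mathbb P_j(p^0)$ with halved radii. On each of them, replace $W_j$ by its Taylor polynomial of degree less than $\gamma_j=\lceil(\beta+1)(J-j+1)\rceil$ in every variable. This polynomial has $\gamma_j^5$ coefficients, and its error is $O(B2^{-j\beta-\gamma_j})$ by Cauchy's estimates. Take the span of all coefficients for $j\le J$ and discard the terms with $j>J$. The errors sum to $O(B2^{-J\beta})$. ∎

**Theorem 5.3 (Upper Rank Bound).** Under the assumptions of Section 2, for every nonempty $K\subset Q$ and $0<\delta\le\frac12$,
$$R_K(\delta^\alpha)\lesssim\sum_{0\le i\le\log_2(1/\delta)}(1+i)^5N_K(2^i\delta).$$
In particular:

1. $R_K(\delta^\alpha)\lesssim N_K(\delta)\log^6(1/\delta)$.
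2. If $N_K(\delta)=O(\delta^{-D})$ with $D>0$, then $R_K(\epsilon)=O(\epsilon^{-D/\alpha})$. This always applies with $D=2$.
3. If $\ell(K)$ is a single point, then $R_K(\epsilon)\lesssim\log^3(1/\epsilon)$ for $\epsilon\le\frac12$. The exponent $3$ can be replaced by $2$ if $g$ is a polynomial or $t$ is constant on $K$.

*Proof.* Apply Lemma 5.2 with $\beta=\alpha$ and $J=\log_2(1/\delta)+O(1)$ to the series in (5.1) at $\tau=1$. The remaining term in (5.1) is holomorphic and bounded in $(\kappa,t)$ on polydiscs of fixed size. It needs $O(J^2)$ Taylor coefficients, which the last term of the sum absorbs. All Taylor coefficients are real, since the centres are real. This proves the general bound, and items 1 and 2 follow.

If $\ell$ is fixed, the whole of (5.1) is holomorphic and bounded in $(\rho,\kappa,t)$ on polydiscs of fixed size. Taylor polynomials of degree $O(\log(1/\epsilon))$ in these three variables give item 3. In the two special cases, a bounded degree in $t$ suffices. ∎

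## 6. Lower Rank Bounds

In this section, the normal component of $v_{\rm in}$ does not vanish identically on $\Gamma^D$. We use one of two geometric conditions.

**(G1) Smooth piece.** A nonempty relatively open part $\Gamma_1$ of $\partial S$ is a $C^\infty$ hypersurface contained in $\Omega$.

**(G2) Acute edge.** In suitable Cartesian coordinates, and inside a ball $B(0,r_0)$, $S$ coincides with the wedge $\{0<x_2<x_1\tan\vartheta\}$, where $0<\vartheta<\pi/2$. Its face $\Gamma_1\subset\{x_2=0<x_1\}$ lies in $\Omega$. The other face $\Gamma_2$ may be wetted or clamped.

The rectangular jetty satisfies (G1). A jetty with a sloping wall that meets the floor at an acute angle satisfies (G2).

### 6.1. Splitting of the Signal

For $0<r\le\frac14$, split $f$ into the pulse $f^\sharp=f\chi(\cdot/r)$ and the remainder $f^\flat=f-f^\sharp$. The corresponding solutions carry the same superscripts. Integration by parts gives
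$$|\widehat{f^\sharp}|\lesssim\min(r,|s|^{-1})^{k+1},\qquad|\widehat{f^\flat}|\le C_i\,r^{k+1-i}|s|^{-i}\quad(i\ge k+1),\tag{6.1}$$
also for bounded complex $t$. Fix an even integer $k'\ge k+2$.

**Lemma 6.1 (Pulse and Remainder).** For admissible $p$, fixed $\tau_0>0$ and fixed $S'\Subset S$:

(a) $\|v^\sharp(1)\|_S+\|u^\sharp(1)\|_{H^1(S)}+\|v^\sharp\|_{S\times(0,1)}+\|v^\sharp\|_{\partial S\times(0,1)}\lesssim r^\alpha$.

(b) $\|v^\sharp-f^\sharp w\|_{F\times(0,1)}+\|v^\sharp\|_{\partial S\times(\tau_0,1)}\lesssim r^{\alpha+1/4}$.

(c) $\|(v^\flat(1),\nabla u^\flat(1))\|_{H^{k'}(S')}\lesssim r^{\alpha-k'}$.

*Proof.* By (6.1), $\sum_j\|\widehat{f^\sharp}\|_{I_j}\lesssim r^\alpha$. Thus (a) follows from Lemma 5.1, Theorem 4.4 and Plancherel's theorem.

For (b), note that $\|z-w\|_F+\|z_1\|_{\Gamma_{\rm int}}\lesssim|s|^{-1/4}$, and that $|s|^{-1/4}\widehat{f^\sharp}$ has $L^2$ norm $O(r^{\alpha+1/4})$. It remains to bound the contribution of $z_0$ to the trace. Multiplied by $\tau$, this contribution has Laplace transform $-\partial_s(\widehat{f^\sharp}z_0)$. By Lemma 4.3, its $L^2$ norm is
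$$\lesssim\|\tau f^\sharp\|_{\mathbb R}+\|\widehat{f^\sharp}/s\|_{\mathbb R}\lesssim r^{k+1}.$$

For (c), we have $Az=-s^2z$ in $S$. Hence $A^{k'/2}$, applied to the solid part of $(v^\flat,u^\flat)(1)$, multiplies the integrand in (5.1) by $\pm s^{k'}$. By Lemma 5.1 and (6.1) with $i=k'$ and $i=k'+1$, the result has norm $O(r^{\alpha-k'})$ in $L^2(S)\times H^1(S)$. The state itself is bounded, so interior elliptic regularity gives (c). ∎

Let $Y$ be a real field that vanishes on $\partial S$ and is either smooth or as in (4.5). Testing the solid equation with $Y_\tau$ gives
$$\Big[\langle v,Y_\tau\rangle_S+a_\ell(u,Y)\Big]_{\tau_1}^{1}=\int_{\tau_1}^1\langle v,Y_{\tau\tau}+AY\rangle_S+\langle v,\sigma(Y)n\rangle_{\partial S}\,d\tau.\tag{6.2}$$
This is immediate for smooth signals. It extends to $f^\sharp$ by causal mollification, because every term is controlled by $\sum_j\|\widehat{f^\sharp}\|_{I_j}$. The bracket vanishes at $\tau=0$.

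### 6.2. Test Waves

We first show that the inflow moves every part of $\Gamma_1$. Let $B\subset\Omega$ be any small ball centred on $\Gamma_1$. Then there is a real scalar function $q\in C_c^\infty(B)$ with
$$m_q:=-\langle w,\nabla q\rangle_F\ne0.\tag{6.3}$$
Indeed, $1_Fw$ is curl-free in $B$ because $w\perp V_F$. If (6.3) failed for all $q$, it would also be divergence-free, hence harmonic in $B$. It vanishes on $B\cap S$, so it would vanish on $B$. Since $w$ is harmonic in the connected set $F$, we would get $w=0$ and $v_{\rm in}\in\overline{V_F}$. This would force the normal component of $v_{\rm in}$ to vanish on $\Gamma^D$.

Next, choose a real $G\in C_c^\infty(-1,1)$ whose primitives $G^{(i)}$, $-k'-3\le i<0$, also lie in $C_c^\infty(-1,1)$, and such that
$$\int_0^1x^kG''(x)\,dx=(-1)^{k+1}k!\,G^{(1-k)}(0)\ne0 .$$
Given a phase $\phi_\ell$ and a set $S'\Subset S$, an *atom of order $i$* is a function
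$$\delta^{-1/2}a(x)\,G^{(i)}\big((1-\phi_\ell(x))/\delta\big),$$
where $a$ belongs to a fixed bounded subset of $C_c^\infty(S')$.

The following construction combines progressing waves [11] with the classical conversion of pressure into shear waves at a boundary [1].

**Lemma 6.2 (Test Waves).** Under (G1) or (G2), there is a length $\ell_*>0$, depending only on the geometry, with the following property. For each admissible $\ell^0$ with $\ell_P^0\le\ell_*$, there are a neighbourhood $O$ of $\ell^0$, a set $S'\Subset S$ and a function $q$ as in (6.3). For $\ell\in O$ and small $\delta$, there is a smooth real field $Y$ on $\bar S\times[0,1]$, vanishing on $\partial S$, such that:

(i) $\|Y_{\tau\tau}+AY\|_{S\times(0,1)}\lesssim\delta^{1/2}$.

(ii) $\sigma(Y)n=2\delta^{-1/2}q\,G''(\tau/\delta)\,n+T_1+T_2$. In $L^2(\partial S\times(0,1))$ we have $\|T_1\|\lesssim\delta$ and $\|T_2\|\lesssim1$, and $T_2=0$ for $\tau\le\frac14$.

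(iii) Each component of $Y_\tau(1)$ and $\nabla Y(1)$ is a sum of atoms of orders $0,1,2$. Under (G1), $\phi_\ell=h/\ell_P$, where $h$ is the distance from $\Gamma_1$. Under (G2), $\phi_\ell(x)=\zeta(\ell)\cdot x$, where $\ell\mapsto\zeta(\ell)\neq0$ is bi-Lipschitz.

*Proof.* Let $c_0$ be $\ell_P$ or $\ell_S$. Suppose that $c_0|\nabla\phi|=1$ and $2\nabla\phi\cdot\nabla a+a\Delta\phi=0$. Then
$$\Psi[\phi,a]=\delta^{3/2}a\,G((\tau-\phi)/\delta)\quad\text{satisfies}\quad(\partial_\tau^2-c_0^2\Delta)\Psi=-c_0^2\delta^{3/2}(\Delta a)\,G((\tau-\phi)/\delta).$$
Write $\nabla^\perp=(-\partial_2,\partial_1)$, with a zero third component if $d=3$. The pressure wave $\nabla\Psi$ (for $c_0=\ell_P$) and the shear wave $\nabla^\perp\Psi$ (for $c_0=\ell_S$) thus have residual $O(\delta)$ in the norm of (i).

*Case (G1).* Choose a point of $\Gamma_1$ and $\ell_*$ such that the nearby inner normal segments of length $2\ell_*$ form a tubular neighbourhood inside $S$. Choose $q$ supported near this point. Let $\phi_1=h/\ell_P$, and let $q_1$ solve the transport equation with $q_1=q$ on $\Gamma_1$. Put
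$$Y_0=\nabla\Psi[\phi_1,q_1]+\nabla\Psi[-\phi_1,q_1].$$
On $\Gamma_1$, the terms of order $\delta^{1/2}$ cancel, and the leading part of the traction is the one stated in (ii). The second wave vanishes in $S$ for $\tau>\delta$.

*Case (G2).* Put $\ell_*=\frac12r_0\sin\vartheta$. Let $x^*\in\Gamma_2$ be the point of the $(x_1,x_2)$-plane with $x_2^*=\ell_P^0/2$. Choose $q$ supported near the orthogonal projection of $x^*$ onto $\Gamma_1$. Define $\phi_1=x_2/\ell_P$ and $q_1$ as before.

Let $\mathbf t=(\cos\vartheta,\sin\vartheta)$ and $\mathbf n=(-\sin\vartheta,\cos\vartheta)$ be the tangent and the outer normal of $\Gamma_2$, and set
$$\zeta_\pm=\frac{\sin\vartheta}{\ell_P}\,\mathbf t\pm\Big(\frac1{\ell_S^2}-\frac{\sin^2\vartheta}{\ell_P^2}\Big)^{1/2}\mathbf n,\qquad\phi_\pm(x)=\zeta_\pm\cdot x .$$
Then $\ell_S|\zeta_\pm|=1$, and $\phi_\pm=\phi_1$ on $\Gamma_2$. The vectors $\zeta_\pm$ are linearly independent, so there are numbers $c_\pm$ with
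$$\nabla\phi_1+c_+\nabla^\perp\phi_++c_-\nabla^\perp\phi_-=0 .$$
Let $q_\pm$ be constant in the direction $\zeta_\pm$ and equal to $c_\pm q_1$ on $\Gamma_2$. Add $\nabla^\perp\Psi[\phi_+,q_+]+\nabla^\perp\Psi[\phi_-,q_-]$ to $Y_0$. The terms of order $\delta^{1/2}$ now cancel on $\Gamma_2$ as well.

We check where the four waves are located. If $O$, $\delta$ and the support of $q$ are small, each wave is supported close to a moving point. For $\ell=\ell^0$, these points are $x^*+(\tau-\frac12)\ell_Pe_2$, its mirror image in $\{x_2=0\}$, and $x^*+(\tau-\frac12)\ell_S^2\zeta_\pm$. They stay in $B(0,r_0)$ for $0\le\tau\le1$.

The two shear points satisfy $x_2\ge(\ell_P-\ell_S)/2>0$, so the shear waves never meet $\Gamma_1$. The mirrored wave never meets $\Gamma_2$. The other three meet $\Gamma_2$ only near $\tau=\frac12$, and we let $T_2$ be the traction on $\Gamma_2$. At $\tau=1$, only the wave with phase $\phi_-$ meets $\bar S$, and it is supported in the interior. Put $\zeta=\zeta_-$. The map $\ell\mapsto\zeta$ has the smooth inverse $\ell_P=\sin\vartheta/(\zeta\cdot\mathbf t)$, $\ell_S=1/|\zeta|$.

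*Boundary correction.* In both cases, the remaining trace of $Y_0$ on $\Gamma_i$ has the form $\delta^{3/2}a(x)G((\tau-\phi_1)/\delta)$, with a smooth field $a$ supported near the reflection point. To obtain $Y$, subtract this expression multiplied by $\chi(\operatorname{dist}(x,\Gamma_i)/\delta)$. The correction has second derivatives of size $\delta^{-1/2}$ on a space-time set of measure $O(\delta^2)$, which gives (i). Its traction, like the lower-order traction of $Y_0$, has size $\delta^{1/2}$ on a set of measure $O(\delta)$, which gives (ii). It vanishes near $\tau=1$, which gives (iii). ∎

With the field $Y$ that belongs to $\ell$, define
$$\Lambda_\ell(v,u)=\langle v,Y_\tau(1)\rangle_S+a_\ell(u,Y(1)).$$
We call a set $\mathcal L\subset O$ *separated* if its elements have mutual distances at least $\delta$ in case (G2), and if their first coordinates do in case (G1).

**Lemma 6.3 (Almost Orthogonality and Response).** For separated $\mathcal L$ and small $\delta$,
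$$\sum_{\ell\in\mathcal L}|\Lambda_\ell(v,u)|^2\lesssim\min\Big\{\|(v,\nabla u)\|_{S'}^2,\ \delta^{2k'}\|(v,\nabla u)\|^2_{H^{k'}(S')}\Big\}.\tag{6.4}$$
Moreover, for admissible $p$ with $\ell(p)\in O$,
$$\sum_{\ell\in\mathcal L}|\Lambda_\ell(U_p)|^2\lesssim\delta^{2\alpha},\qquad|\Lambda_{\ell(p)}(U_p)|\gtrsim\delta^\alpha.\tag{6.5}$$

*Proof.* Let $\psi_\ell$, $\ell\in\mathcal L$, be atoms with orders between $-k'$ and $2$. Their $L^2$ norms are bounded. We claim that
$$\sum_{\ell\in\mathcal L}|\langle y,\psi_\ell\rangle_S|^2\lesssim\|y\|^2_{S'}.\tag{6.6}$$
Under (G1), this holds because the supports have bounded overlap.

Under (G2), write $\zeta=\zeta(\ell)$ and $\zeta(\ell')-\zeta=c\zeta+\zeta_\perp$ with $\zeta_\perp\perp\zeta$. Suppose the supports of $\psi_\ell$ and $\psi_{\ell'}$ meet at $x$. Both phases are then within $\delta$ of $1$ at $x$, so $|c|\lesssim\delta+|\zeta_\perp|$. Hence $|\zeta_\perp|\gtrsim|\ell-\ell'|$ once $|\ell-\ell'|\ge C\delta$.

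The profile factor of $\psi_\ell$ is constant in the direction $\zeta_\perp$. We integrate by parts three times in this direction, using the primitives of the profile of $\psi_{\ell'}$. This gives
$$|\langle\psi_\ell,\psi_{\ell'}\rangle_S|\lesssim(1+|\ell-\ell'|/\delta)^{-3}.$$
The Gram matrix therefore has bounded row sums, which proves (6.6).

The first bound in (6.4) follows from (6.6) and Lemma 6.2(iii). For the second, use
$$G^{(i)}\big((1-\phi_\ell)/\delta\big)=-\delta\,|\nabla\phi_\ell|^{-2}\,\nabla\phi_\ell\cdot\nabla\big[G^{(i-1)}\big((1-\phi_\ell)/\delta\big)\big]$$
to integrate by parts $k'$ times before applying (6.6).

The first bound in (6.5) follows from (6.4) and Lemma 6.1(a),(c) with $r=\delta$.

For the second, take $r=L\delta$ with a constant $L\ge1$, and let $\ell=\ell(p)$. By (6.4) and Lemma 6.1(c),
$$|\Lambda_\ell(U_p^\flat)|\lesssim L^{\alpha-k'}\delta^\alpha .$$
We evaluate $\Lambda_\ell(U_p^\sharp)$ by (6.2) with $\tau_1=0$. By Lemma 6.1(a),(b), the residual, $T_1$ and $T_2$ contribute $O_L(\delta^{\alpha+1/4})$. Since $v^\sharp$ is divergence-free in $F$, we have $\langle v^\sharp,qn\rangle_{\Gamma_1}=-\langle v^\sharp,\nabla q\rangle_F$. By Lemma 6.1(b), this equals $m_qf^\sharp$ up to $O_L(\delta^{\alpha+1/4})$ in $L^2(0,1)$. Finally, $f^\sharp(\tau)=g(t\tau)$ on $(0,\delta)$. Therefore
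$$\Lambda_\ell(U_p^\sharp)=2m_q\,g_0(0)\,t^k\,\delta^\alpha\int_0^1x^kG''(x)\,dx+O_L(\delta^{\alpha+1/4}).$$
The leading coefficient is nonzero and independent of $L$. Choose $L$ large, and then $\delta$ small. ∎

### 6.3. Early Times

**Theorem 6.4 (Lower Rank Bound).** Let the inflow have a nonzero normal component. Let $K\subset Q$ be any nonempty set on which $c_Pt\le\ell_*$. Then, for small $\delta$,
$$R_K(\delta^\alpha)\gtrsim N_K^P(\delta)\quad\text{under (G1)},\qquad R_K(\delta^\alpha)\gtrsim N_K(\delta)\quad\text{under (G2)}.$$

*Proof.* Finitely many of the neighbourhoods $O$ cover all admissible $\ell$ with $\ell_P\le\ell_*$. One of them contains a separated set $\ell(p_1),\dots,\ell(p_N)$, with $p_i\in K$, such that $N$ is at least a fixed fraction of the covering number in question.

Suppose that $U_1',\dots,U_N'$ lie in a space of dimension $R$ and that $\|U_i'-U_{p_i}\|_{\mathcal H}\le c\delta^\alpha$, with $c$ small. The matrix $T=(\Lambda_{\ell(p_j)}(U_i'))_{i,j}$ has rank at most $R$. By Lemma 6.3, its rows have Euclidean norm $O(\delta^\alpha)$ and its diagonal entries have modulus $\gtrsim\delta^\alpha$. After changing the signs of some rows, the diagonal is positive. The standard trace inequality (compare [2]) gives
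$$N\delta^\alpha\lesssim\operatorname{trace}T\le\sqrt R\,\|T\|_{\rm HS}\lesssim\sqrt{RN}\,\delta^\alpha .$$
Hence $R\gtrsim N$. Remark 3.2 removes the constant $c$. ∎

Under (G2), Theorems 5.3 and 6.4 determine the rank of *every* set of materials and early times up to a logarithmic factor. This includes finite sample sets.

### 6.4. Arbitrary Times

At later times, the waves have met edges and corners and can no longer be followed explicitly. For a fixed Poisson ratio, a single unitary operator undoes this evolution for all materials, up to a small error.

**Theorem 6.5 (Lower Rank Bound at All Times).** Let the inflow have a nonzero normal component, and assume (G1). Let $K\subset Q$ be such that $\ell(K)$ contains a nondegenerate segment of a ray through the origin. Then $R_K(\epsilon)\ge c_K\,\epsilon^{-1/\alpha}$ for small $\epsilon$, with $c_K>0$.

*Proof.* In this proof, constants may depend on $K$. Pass to a subset on which the Poisson ratio is fixed and $\ell_P$ fills an interval $[\ell_1,\ell_2]$ with $0<\ell_2-\ell_1\le\ell_*/2$. Put
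$$\ell_3=\ell_1-\tfrac12\min(\ell_1,\ell_*),\qquad\tau_p=1-\ell_3/\ell_P .$$
Then $\tau_p$ is bounded away from zero. Let $K'$ consist of the same materials, observed at the times $t\tau_p$. On $K'$, the distance $c_Pt$ fills a nondegenerate compact subinterval of $(0,\ell_*]$. We enlarge $Q$ so that it contains $K'$.

Write $a_\ell=\ell_P^2a$, with a fixed form $a$. Let $\Pi:H^1(S)\to H^1_0(S)$ be the $a$-orthogonal projection. Equip $L^2(S)\times H_0^1(S)$ with the scalar product $\langle\cdot,\cdot\rangle_S+a$, and put
$$W_p(\tau)=\big(v(\tau)|_S,\ \ell_P\Pi u(\tau)\big).$$
For this Poisson ratio, the functionals $\Lambda_\ell$ depend only on $v|_S$ and $\Pi u$. So the proof of Theorem 6.4, applied to $K'$, gives a constant $c>0$ such that
$$\{W_p(\tau_p)\}\text{ has rank at least }c/\delta\text{ at accuracy }c\,\delta^\alpha.\tag{6.7}$$

Let $\mathcal G$ be the unitary group of the clamped solid with form $a$. A clamped wave for $a_\ell$ satisfies $(Y_\tau,\ell_PY)(\tau)=\mathcal G(\ell_P\tau)(Y_\tau,\ell_PY)(0)$. Apply (6.2) on $(\tau_p,1)$ to such waves, and use (4.5) and Lemma 6.1(b). Since $\ell_P(1-\tau_p)=\ell_3$, duality gives
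$$\|W_p^\sharp(\tau_p)-\mathcal G(-\ell_3)W_p^\sharp(1)\|\lesssim r^{\alpha+1/4}.$$
Consequently,
$$W_p(\tau_p)=\mathcal G(-\ell_3)W_p(1)+\big[W_p^\flat(\tau_p)-\mathcal G(-\ell_3)W_p^\flat(1)\big]+O(r^{\alpha+1/4}).\tag{6.8}$$

Expand the bracket as in (5.1). The factor $e^{s\tau_p}$ is holomorphic and bounded on $\mathbb P_j(p^0)$ for $\omega\in I_j$. By Lemma 5.1 and (6.1) with $i=k+2$, the $j$th term is $O(r^{-1}2^{-j(\alpha+1)})$ there. Now take $r=L^{\alpha+2}\delta$ and $2^{-J}\asymp L\delta$, with a large constant $L$. By Lemma 5.2, a space of dimension $O(1/(L\delta))$ approximates the bracket with error $O(\delta^\alpha/L)$.

The operator $\mathcal G(-\ell_3)$ does not depend on $p$. By (6.8) and Remark 3.2, the family $\{W_p(\tau_p)\}$ therefore has rank at most
$$C\,R_K(\delta^\alpha/L)+C/(L\delta)$$
at accuracy $C\delta^\alpha/L+O_L(\delta^{\alpha+1/4})$. For $L$ large and $\delta$ small, (6.7) forces $R_K(\delta^\alpha/L)\gtrsim1/\delta$. ∎

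## 7. Time Discretization

### 7.1. Common and Material-dependent Times

Let $\mathcal P\subset(0,\infty)^5$ be a compact box of materials whose intervals for $\mu_s$ and $\lambda_s$ are nondegenerate. Let $\mathcal P_0\subset\mathcal P$ consist of the materials with one given Poisson ratio, and assume that $c_S$ is not constant on $\mathcal P_0$.

**Corollary 7.1 (Ranks of Parameter Boxes).** Let the inflow have a nonzero normal component. The following hold as $\epsilon\to0$, with constants that depend on the sets considered.

1. Under (G1), $\mathcal P_0$ observed at any common time $t>0$ has rank $\asymp\epsilon^{-1/\alpha}$.
2. For any $\ell_S>0$, $\mathcal P_0$ observed at the times $t=\ell_S/c_S$ has rank $O(\log^3(1/\epsilon))$.
3. Under (G2), $\mathcal P$ observed at a common time $0<t\le\ell_*/\max_{\mathcal P}c_P$ has rank $\asymp\epsilon^{-2/\alpha}$. The same holds for $\mathcal P\times[t,T]$ with any $T\geq t$.
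4. For any $\ell_S>0$, $\mathcal P$ observed at the times $t=\ell_S/c_S$ has rank $O(\epsilon^{-1/\alpha})$. Under (G2), every assignment of times to the materials with $\inf t>0$ and $c_Pt\le\ell_*$ has rank $\gtrsim\epsilon^{-1/\alpha}$.

*Proof.* In items 1 to 3, $\ell(K)$ is a radial segment, a point, and a set with interior, respectively. In the first part of item 4, it is a segment. For an arbitrary assignment of times, $\ell_S/\ell_P$ still fills an interval, so $N_K(\delta)\gtrsim1/\delta$. Apply Theorems 5.3, 6.4 and 6.5. ∎

### 7.2. The Matrix Equation

Give the $j$th material the time step $\Delta_j=\Delta_0/c_S^j$, and let $\Delta=\operatorname{diag}(\Delta_1,\dots,\Delta_m)$. The $\theta$-scheme for (1.1) becomes
$$\sum_lA_l^t(X^i-X^{i-1})\Delta^{-1}D_l^t+\sum_lA_l\big(\theta X^i+(1-\theta)X^{i-1}\big)D_l=\theta B^i+(1-\theta)B^{i-1}.$$
Here $B^i=b_D\,(g(i\Delta_1),\dots,g(i\Delta_m))$, where $b_D$ discretizes the inflow profile. Compared with a common time step, the number of terms is unchanged, all right factors are still diagonal, and $B^i$ still has rank at most one. The columns of $X^i$ share the distance $c_St=i\Delta_0$, as in items 2 and 4 of Corollary 7.1.

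For either choice of time steps, let $K$ be the set of materials and times represented by $X^i$. Suppose that every column approximates its exact state with error at most $e<\epsilon$ in $\mathcal H$. By the triangle inequality, the least rank that approximates all velocity and deformation columns to accuracy $\epsilon$ lies between $R_K(\epsilon+e)$ and $R_K(\epsilon-e)$. The bounds of Sections 5 and 6 therefore apply to any discretization that resolves the problem to the requested tolerance.

## 8. Conclusions

Of the six quantities that determine a state of the non-stationary linear problem, only the two distances $c_Pt$ and $c_St$ can force the rank to grow algebraically. With a common time step and a varying stiffness, they do so at every time, provided the inflow has a normal component and the interface has a smooth piece. At an acute edge and at early times, mode conversion doubles the exponent when both Lamé parameters vary.

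Time steps scaled by the shear speed remove one of the two distances without changing the structure of the matrix equation. What remains is the Poisson ratio. If it is fixed, the rank at each step is polylogarithmic in the accuracy, although stiffness, viscosity and both densities vary.

The lower bound $\epsilon^{-2/\alpha}$ is proved only for acute edges and early times. For the rectangular jetty, or at a late common time, our results place the rank of a full box between the orders $\epsilon^{-1/\alpha}$ and $\epsilon^{-2/\alpha}$. We have not estimated the pressure, the growth of the constants with the time horizon, or the ranks of the intermediate iterates of a truncated solver.

## References

[1] J. D. Achenbach, *Wave Propagation in Elastic Solids*, North-Holland, 1973.

[2] N. Alon, Perturbed identity matrices have high rank: proof and applications, *Combin. Probab. Comput.* 18 (2009).

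[3] F. Arbes, C. Greif and K. Urban, The Kolmogorov N-width for linear transport: exact representation and the influence of the data, arXiv:2305.00066.

[4] M. Bachmayr and A. Cohen, Kolmogorov widths and low-rank approximations of parametric elliptic PDEs, *Math. Comp.* 86 (2017).

[5] V. Barbu, Z. Grujić, I. Lasiecka and A. Tuffaha, Existence of the energy-level weak solutions for a nonlinear fluid-structure interaction model, *Contemp. Math.* 440 (2007).

[6] F. Bucci and I. Lasiecka, Regularity of boundary traces for a fluid-solid interaction model, arXiv:0912.4344.

[7] A. Cohen and R. DeVore, Approximation of high-dimensional parametric PDEs, *Acta Numer.* 24 (2015).

[8] C. Greif and K. Urban, Decay of the Kolmogorov N-width for wave problems, *Appl. Math. Lett.* 96 (2019).

[9] D. Kressner and C. Tobler, Low-rank tensor Krylov subspace methods for parametrized linear systems, *SIAM J. Matrix Anal. Appl.* 32 (2011).

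[10] I. Lasiecka, J.-L. Lions and R. Triggiani, Non homogeneous boundary value problems for second order hyperbolic operators, *J. Math. Pures Appl.* 65 (1986).

[11] P. D. Lax, Asymptotic solutions of oscillatory initial value problems, *Duke Math. J.* 24 (1957).

[12] O. P. Le Maître, L. Mathelin, O. M. Knio and M. Y. Hussaini, Asynchronous time integration for polynomial chaos expansion of uncertain periodic dynamics, *Discrete Contin. Dyn. Syst.* 28 (2010).

[13] I. Mikuš and B. Muha, Analyticity of the data-to-solution map for a stationary Navier–Stokes fluid–structure interaction problem, arXiv:2608.23314.

[14] J. Nečas, *Direct Methods in the Theory of Elliptic Equations*, Springer, 2012.

[15] M. Ohlberger and S. Rave, Reduced basis methods: success, limitations and future challenges, *Proceedings of Algoritmy* (2016).

[16] G. Savaré, Regularity results for elliptic equations in Lipschitz domains, *J. Funct. Anal.* 152 (1998).

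[17] E. A. Spence and J. Wunsch, Wavenumber-explicit parametric holomorphy of Helmholtz solutions in the context of uncertainty quantification, *SIAM/ASA J. Uncertain. Quantif.* 11 (2023).

[18] R. Weinhandl, P. Benner and T. Richter, Low-rank linear fluid-structure interaction discretizations, arXiv:1905.11000.
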